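# The Stability Parameter Determines the Detection Rate of Ensemble Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ensemble Conditional Independence Test (E-CIT) of Guan and Kuang splits $n$ observations into $K$ subsets of size $m$, tests each subset, and adds the p-values after an $\alpha$-stable quantile transform. The choice $\alpha=2$ is Stouffer's method. We ask whether another $\alpha$ can detect dependence that the classical rules miss, when every rule is paired with the best base test for it. For binary variables, a uniform $d$-dimensional conditioning variable and Hölder smoothness $s\le1$, we determine the minimax detection rate up to constants for all large $K$, all $m\ge4$ and each $\alpha\in(1,2]$. For fixed $m$, the rate improves as $\alpha$ increases to 2 and approaches the best rate of any additive rule. At $\alpha=2$ it worsens by a power of $n$. In particular, $\alpha=1.75$ is polynomially better than the methods of Stouffer, Fisher, Pearson, Edgington and Mudholkar–George. The advantage of heavy tails ends at subset size $n^{d/(8s+d)}$.

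## 1 Introduction

A conditional independence test (CIT) decides between
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
To reduce its cost, Guan and Kuang (2025) run a base CIT on disjoint subsets and combine the p-values through the quantile function of a stable law. They prove validity and give conditions for consistency at a fixed alternative. They recommend $\alpha\in\{1.75,2\}$ from simulations and leave the theoretical choice of $\alpha$ open.

It is not clear that the stable family adds anything to the classical rules. The p-values are independent and identically distributed, so the usual argument for heavy tails, robustness to dependence, does not apply. Taking $\alpha<2$ also raises the null fluctuations from $\sqrt K$ to $K^{1/\alpha}$. A given base test may happen to suit some $\alpha<2$, but one might expect that redesigning the base test would let Stouffer's method catch up.

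We show that it cannot. For each combination rule we optimize over all valid base tests and find the smallest dependence that the ensemble detects uniformly over a smoothness class. Our contributions are as follows.

- We give one equation that determines this rate, with no logarithmic gap, for every stable rule with $1<\alpha\le2$ and for the classical additive rules (Theorem 1).
- For fixed subset size, we find the best rate over all additive rules and settle the range $\alpha\le1$ (Theorem 2).
- We deduce that for fixed subset size the exponent is discontinuous at $\alpha=2$ and no stable rule is optimal. We also locate the subset size at which the classical rules take over (Corollary 1).

## 2 Related Work

### 2.1 Conditional Independence Testing

Shah and Peters (2020) show that some restriction on the null is necessary when $Z$ is continuous. Neykov et al. (2021) obtain the full-sample rate $n^{-2/5}$ for discrete $X,Y$, scalar $Z$ and Lipschitz conditional laws. Kim et al. (2022) study permutation tests that bin $Z$ at two resolutions. These works do not consider ensembles.

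We borrow three ideas. Canonne et al. (2018) show, for discrete $Z$, that dependent and independent $2\times2$ tables on a line can be mixed so as to agree in three moments. One of our lower bounds is a smooth version of their construction. The other uses the random bumps of Ingster (see Ingster and Suslina, 2003). Our base test pairs fine resolution for the signal with coarse resolution for the nuisance functions, in the spirit of the truncated higher-order estimators of Robins et al. (2008).

### 2.2 Combination Test

Additive combination rules were studied in general by Lipták (1958). Heard and Rubin-Delanchy (2018) identify p-value distributions for which each classical rule is optimal. Cauchy and stable rules were proposed for dependent p-values by Liu and Xie (2020) and Ling and Rho (2022). It is known that emphasizing extreme p-values helps when a few of many Gaussian means are nonzero (Donoho and Jin, 2004; Fang et al., 2023). In these results the individual tests are given.

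The closest work is Vuursteen et al. (2023), who also optimize over the local tests. They consider a Gaussian mean with a simple null. They prove a common lower bound for a broad class of combination methods, sharp up to a logarithm, and show that Fisher's and Edgington's methods attain it when the number of studies is moderate. Our large-subset rate shows the same loss as theirs. Our small-subset regime, in which the rate depends on the tail of the transform, does not appear in their results.

## 3 Method

### 3.1 A Minimax Framework for Ensemble Tests

Let $X,Y\in\{-1,1\}$ and let $Z$ be uniform on $[0,1]^d$. Put
$$a(z)=\mathbb E[X\mid Z=z],\qquad b(z)=\mathbb E[Y\mid Z=z],\qquad \Delta(z)=\operatorname{Cov}(X,Y\mid Z=z).$$
Fix $s\in(0,1]$ and write $D=d/s\ge1$. The model consists of the laws for which each of $a,b,\Delta$ satisfies $|f(z)-f(z')|\le\|z-z'\|_\infty^s$. We test
$$H_0:\Delta\equiv0\qquad\text{against}\qquad H_1(\varepsilon):\|\Delta\|_1\ge\varepsilon .$$
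Here $\|\Delta\|_1$ equals the $L^1$ distance from the joint law to the conditionally independent law with the same conditional margins.

**Definition 1 (Ensemble Test).** A *base test* maps $m$ observations and independent randomness to $p\in(0,1]$, with $P(p\le u)\le u$ for all $u$ and all $P\in H_0$. A *score* is a continuous, strictly decreasing function $g$ on $(0,1)$, extended to 1 by its limit. Given p-values from $K$ independent subsets, the ensemble rejects when
$$\sum_{k=1}^K g(p_k)>t_K .$$
Here $t_K$ is the upper $\alpha_e$-quantile of $\sum_k g(U_k)$ for independent uniform $U_k$, and $\alpha_e\in(0,1/2)$ is fixed.

By monotonicity, the ensemble has level $\alpha_e$. E-CIT corresponds to $g=-F_\alpha^{-1}$, where $F_\alpha$ is a symmetric $\alpha$-stable distribution function. We study the best worst-case power
$$\Pi(g,\varepsilon)=\sup_{\text{base tests}}\ \inf_{P\in H_1(\varepsilon)}P(\text{the ensemble rejects}).$$

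**Definition 2 (Tail Gain).** For an integrable score, let
$$G(q)=\int_0^{q/2}\{g(u)-g(1-u)\}\,du,\qquad 
\Gamma(N)=\begin{cases}G(N),&N\le1,\\ G(1)\sqrt N,&N>1.\end{cases}$$

We call the scores in Table 1 *standard*, and those with index $\alpha=2$ *classical*. Throughout, $\kappa=1-1/\alpha$.

**Table 1: Standard scores.**

| Rule | $g(u)$ | Index $\alpha$ | Order of $G(q)$ |
|---|---|---|---|
| Stable | $-F_\alpha^{-1}(u)$ | in $(1,2)$ | $q^{\kappa}$ |
| Stouffer (stable, $\alpha=2$) | $-\Phi^{-1}(u)$ | 2 | $q\sqrt{\log(e/q)}$ |
| Fisher | $-\log u-1$ | 2 | $q\log(e/q)$ |
| Pearson | $\log(1-u)+1$ | 2 | $q\log(e/q)$ |
| Mudholkar–George | $\log\{(1-u)/u\}$ | 2 | $q\log(e/q)$ |
| Edgington | $1/2-u$ | 2 | $q$ |

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,s,\alpha_e$ and the standard score. They depend on $m$ only where $m$ is said to be fixed.

### 3.2 Detection Rates of Stable Combinations

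The evidence in one subset is governed by
$$N=N(\varepsilon)=\min\{m^2\varepsilon^{D},\ m^4\varepsilon^{3D/2}\},\qquad \sigma=\varepsilon^2\sqrt{1\vee N}.$$
Up to constants, the first term of $N$ counts pairs of $Z$-values within distance $\varepsilon^{1/s}$. The second counts quadruples within distance $\varepsilon^{1/(2s)}$. The next two lemmas bound this evidence and show that a valid p-value can carry it. All proofs are in Appendix B.

**Lemma 1.** Fix an even $r\ge2$. Let $m\ge4$ and let $\sigma$ be sufficiently small. There are finite mixtures $\bar P_0$ and $\bar P_1$ of laws $P^{\otimes m}$, with $P$ in $H_0$ and $H_1(\varepsilon)$ respectively, such that $L=d\bar P_1/d\bar P_0$ satisfies:

1. $L=1$ outside an event that depends only on $Z_1,\dots,Z_m$ and has probability $\lesssim1\wedge N$.
2. $\mathbb E_{\bar P_0}|L-1|^r\lesssim_r\sigma^r(1\wedge N)$.
3. For fixed $m$ and small $\varepsilon$, $|L-1|\lesssim\varepsilon^2$, and every component of $\bar P_1$ has $|dP^{\otimes m}/d\bar P_0-1|\lesssim\sqrt\varepsilon$.

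**Lemma 2.** Let $m\ge4$ and let $\sigma$ be sufficiently small. There are finitely many base tests, indexed by $i\ge0$, and numbers $q_i\in(0,1]$ and $B_i\ge1$, with the following properties.

1. Under each law $P$ in the model, the $i$th p-value has density $1+\delta_i$ on $(0,q_i/2)$, density $1-\delta_i$ on $(1-q_i/2,1)$, and density 1 elsewhere. Here $\delta_i=\delta_i(P)\in[-1,1]$.
2. Under $H_0$, every $\delta_i\le0$. Under $H_1(\varepsilon)$, $\sum_i\delta_i/B_i\gtrsim\varepsilon^2$.
3. Every standard score has $\sum_i\{B_iG(q_i)\}^{-1}\lesssim1/\Gamma(N)$.
4. For fixed $m$ and small $\varepsilon$, $B_i=1$ and $q_i\gtrsim2^{i/2}N$.

One subset can therefore shift the mean score by order $\varepsilon^2\Gamma(N)$. Comparing $K$ such shifts with the null scale $K^{1/\alpha}$ gives our main result.

**Theorem 1.** Let $g$ be a standard score, and let $\rho=\rho(K,m)$ be the unique solution of
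$$K^{1-1/\alpha}\,\rho^2\,\Gamma\big(\min\{m^2\rho^{D},\,m^4\rho^{3D/2}\}\big)=1. \tag{1}$$

1. **Lower bound:** There are $c_0>0$ and $K_0$ such that $\Pi(g,c_0\rho)\le1-c_0$ for all $K\ge K_0$ and $m\ge4$.
2. **Upper bound:** For every $\beta_e\in(0,1)$ there are $A$ and $K_1$ such that $\Pi(g,A\rho)\ge1-\beta_e$ for all $K\ge K_1$ and $m\ge4$.

**Remark 1.** When $N\ll1$, only a fraction of order $N$ of the subsets is informative about the hardest alternatives. The base test can recognize these subsets from their $Z$-values and reserve both tails of its p-value for them. A stable score then gives each of them weight $N^{-1/\alpha}$, whereas a classical score gives at most $\log(1/N)$. Validity prevents the base test from making up the difference.

For fixed subset size, the setting in which E-CIT runs in linear time, we can treat every score.

**Theorem 2.** Fix $m\ge4$ and $\beta_e\in(0,1)$, and let $n=Km\to\infty$.

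1. **All additive rules:** Put $\rho^*=n^{-1/(4+3D/2)}$. If $\varepsilon=o(\rho^*)$, then $\limsup\Pi(g_K,\varepsilon)\le\alpha_e$ for every sequence of scores $g_K$. Conversely, there are a constant $A$ and scores $g_K$ with $\liminf\Pi(g_K,A\rho^*)\ge1-\beta_e$.
2. **Cauchy rule:** For the stable score with $\alpha=1$, both conclusions hold with $(\log n)^{-1/2}$ in place of $\rho^*$.
3. **Heavier tails:** For a stable score with $\alpha<1$, $\limsup\Pi(g,\varepsilon)\le\alpha_e$ whenever $\varepsilon\to0$.

The mechanism in Remark 1 uses the randomness of $Z$ in calibrating the p-value. This is necessary.

**Proposition 1.** Restrict the base tests to those that are valid conditionally on $Z_1,\dots,Z_m$. Then, for every standard score, the lower bound of Theorem 1 holds with $\rho$ replaced by the solution of (1) for Edgington's rule.

## 4 Comparison of Combination Rules

**Corollary 1.**

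1. For fixed $m\ge4$, the detection rates are those of Table 2. A stable rule is polynomially better than all the classical rules exactly when
$$\frac{8+3D}{4+3D}<\alpha<2 .$$
This range contains $(11/7,2)$, and hence $1.75$, for all $d$ and $s$.
2. Let $m\asymp n^\gamma$ with $0\le\gamma<D/(8+D)$. Every stable rule with $\alpha<2$ close enough to 2 is polynomially better than all the classical rules.
3. Let $m\asymp n^\gamma$ with $D/(8+D)\le\gamma<1$. All the classical rules have rate $(nm)^{-1/(4+D)}$, and every stable rule with $1<\alpha<2$ is polynomially worse.

**Table 2: Detection rates for fixed subset size.**

| Rule | Rate | Rate for $d=s=1$ |
|---|---|---|
| Stable, $\alpha<1$ | does not tend to 0 | does not tend to 0 |
| Stable, $\alpha=1$ | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |
| Stable, $1<\alpha<2$ | $n^{-1/(2\alpha/(\alpha-1)+3D/2)}$ | $n^{-6/37}$ at $\alpha=1.75$ |
| Stable, $\alpha=2$ | $(n\log n)^{-1/(4+3D)}$ | $(n\log n)^{-1/7}$ |
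| Fisher, Pearson, Mudholkar–George | $(n\log^2n)^{-1/(4+3D)}$ | $(n\log^2n)^{-1/7}$ |
| Edgington | $n^{-1/(4+3D)}$ | $n^{-1/7}$ |
| Best additive rule | $n^{-1/(4+3D/2)}$ | $n^{-2/11}$ |

**Remark 2.** As $\alpha\uparrow2$, the stable exponent tends to that of the best additive rule, but no value of $\alpha$ attains it. For $d=4$ and $s=1$, detecting dependence of size $\varepsilon$ takes order $\varepsilon^{-32/3}$ observations with $\alpha=1.75$. It takes order $\varepsilon^{-16}/\log(1/\varepsilon)$ with $\alpha=2$.

**Remark 3.** The rate in part 3 equals $(n/\sqrt K)^{-2s/(4s+d)}$. For $d=s=1$, this is the rate of Neykov et al. (2021) with the factor $\sqrt K$ loss that Vuursteen et al. (2023) found in the Gaussian model.

## 5 Discussion

We have shown that the stability parameter of E-CIT changes the exponent of its detection rate, and that no choice of base test removes the difference.

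*Applicability and Scope.* The lower bounds remain true in every larger model, including models with an unknown law of $Z$. The upper bounds use a randomized base test that is tuned to $K,m,s$ and the score, and that knows the law of $Z$.

*Practical Implementation.* The results favor $\alpha$ slightly below 2 when informative subsets are rare and recognizable, and $\alpha=2$ when most subsets are informative. They are statements about rates. We have not optimized constants or run experiments, and we do not claim to explain the finite-sample behavior of kernel base tests.

*Limitations and Future Directions.* We do not determine the rates for continuous $X,Y$, for $s>1$, or for an unknown law of $Z$. Proposition 1 shows that calibrating conditionally on $Z$ cannot recover the faster rates in the last case.

## Appendix A. Auxiliary Properties

### A.1 Published Inequalities

**Hypercontractivity** (Bonami, 1970). If $f=\sum_I f_I\prod_{i\in I}w_i$ for independent fair signs $w_i$, and $r\ge2$, then $\|f\|_r^2\le\sum_I(r-1)^{|I|}f_I^2$.

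**Small deviations** (Feige, 2006). If $V_k\ge0$ are independent with $\mathbb EV_k\le1$, then for $x>0$,
$$P\Big(\sum V_k<\sum\mathbb EV_k+x\Big)\ge\min\{x/(1+x),\,1/13\}.$$

**Anti-concentration** (Esseen, 1968). There is an absolute constant $C$ such that, for i.i.d. $V_1,\dots,V_K$ and $w>0$,
$$\sup_xP\Big(x\le\sum V_k\le x+w\Big)\le C\Big(K\,\mathbb E\min\{1,(V_1-V_2)^2/w^2\}\Big)^{-1/2}.$$

### A.2 Standard Scores

For $\alpha<2$, $1-F_\alpha(x)\asymp x^{-\alpha}$ on $x\ge1$ (Nolan, 2020). Integration gives the last column of Table 1. Every standard score has mean zero, and the classical ones have finite variance. Hence, for $x\ge1$,
$$\mathbb E[g(U)^2;|g(U)|\le x]\lesssim x^{2-\alpha},\qquad \mathbb E[|g(U)|;|g(U)|>x]\lesssim x^{1-\alpha}. \tag{2}$$
Splitting $g$ at the level $K^{1/\alpha}$ shows that, for i.i.d. $p_k$ with density at most 2,
$$\mathbb E\Big|\sum_k\{g(p_k)-\mathbb Eg(p_k)\}\Big|\lesssim K^{1/\alpha}. \tag{3}$$
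Since $\alpha_e<1/2$, stability or the central limit theorem gives $t_K\asymp K^{1/\alpha}$ for large $K$.

For any event $E$ and any $x\ge1$,
$$\mathbb E[|g(U)|;E]\lesssim G(P(E)),\qquad x^\kappa\,\Gamma(N)\lesssim\Gamma(xN)\le x\,\Gamma(N). \tag{4}$$
For the first bound, put $q=P(E)$, bound the left side by $\int_0^qg_++\int_{1-q}^1g_-$, and compare with Table 1. The second follows from Table 1 and the concavity of $G$.

Write $S(\varepsilon)=K^\kappa\varepsilon^2\Gamma(N(\varepsilon))$, so that $S(\rho)=1$. By (4),
$$x^2S(\varepsilon)\le S(x\varepsilon)\le x^{2+3D/2}S(\varepsilon)\quad(x\ge1),\qquad \sigma\lesssim\varepsilon^2+K^{-\kappa}S(\varepsilon). \tag{5}$$
As $S$ increases with $m$, we have $\rho\to0$ uniformly in $m$ when $K\to\infty$. Thus $\sigma\to0$ uniformly in $m$ when $\varepsilon$ is a fixed multiple of $\rho$.

### A.3 Majorities

Let $T$ be odd. Suppose that a random number $F$ of $T$ signs are forced to equal $+1$, and the others are independent and fair. If $\mathbb EF^2\lesssim\mathbb EF+(\mathbb EF)^2$, then
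$$\mathbb E[\text{majority}]\gtrsim\min\{1,\mathbb EF/\sqrt T\}. \tag{6}$$
Indeed, given $F$, the mean of the majority is the probability that the sum of the fair signs lies in $(-F,F)$. This interval contains the $F$ most likely values of that sum. By Chebyshev's inequality, at most $3\sqrt T$ values carry mass $3/4$. The conditional mean is therefore $\gtrsim1\wedge y$, where $y=F/\sqrt T$. Cauchy–Schwarz then gives
$$\mathbb E(1\wedge y)\ge\mathbb E\frac y{1+y}\ge\frac{(\mathbb Ey)^2}{\mathbb Ey+\mathbb Ey^2}\gtrsim1\wedge\mathbb Ey .$$

Let $M_T(x)$ be the mean of the majority of $T$ independent signs of mean $x$. Then
$$\min\{1,\sqrt T|x|\}\lesssim|M_T(x)|\le\sqrt T|x|. \tag{7}$$
A sign of mean $x\ge0$ is forced with probability $x$ and fair otherwise, so (6) gives the lower bound. The upper bound follows from $M_T(0)=0$ and $0\le M_T'\le T\binom{T-1}{(T-1)/2}2^{1-T}\le\sqrt T$.

## Appendix B. Omitted Proofs

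### B.1 Proof of Lemma 1

Fix a nonzero Lipschitz function $\psi:[0,1]^d\to[0,1]$ that vanishes on the boundary. For small $\eta>0$, divide the cube into $M=\lfloor(c/\eta)^{1/s}\rfloor^d\asymp\eta^{-D}$ equal cubes $Q$. Let $\psi_Q$ be $\psi$ rescaled to $Q$. For a small constant $c$, the functions $\eta\sum t_Q\psi_Q$ and $\eta\sum t_Q\psi_Q^2$ satisfy the Hölder condition whenever all $|t_Q|\le2$.

***Counting clusters.*** Fix $v\in\{2,4\}$. Call a nonempty set $I\subset\{1,\dots,m\}$ *clustered* if each cube contains none or at least $v$ of the points $Z_i$, $i\in I$. Put $\lambda=m/M$ and $N'=M\lambda^v$. By a union bound, a clustered set exists with probability at most $N'$.

The expected number of sets with prescribed counts $(n_Q)$ is at most $\prod_Q\lambda^{n_Q}/n_Q!$. Hence, for $y>0$,
$$\mathbb E\sum_{I\text{ clustered}}y^{|I|}\le\Big(1+\sum_{u\ge v}\frac{(\lambda y)^u}{u!}\Big)^M-1\le\exp(N'y^ve^{\lambda y})-1. \tag{8}$$

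***The case $N=m^2\varepsilon^D$.*** Take $v=2$ and $a=b=0$. Under the null let $\Delta=0$. Under the alternative let $\Delta=\eta\sum t_Q\psi_Q$, with independent fair signs $t_Q$ and $\eta\int\psi=\varepsilon$. Then $N'\asymp N$.

Write $\psi_i=\sum_Q\psi_Q(Z_i)$. We have
$$L-1=\sum_I\eta^{|I|}\prod_{i\in I}\psi_iX_iY_i,$$
summed over nonempty $I$ with an even count in every cube. Such sets are clustered, which proves part 1.

Under the null, the $X_iY_i$ are independent fair signs given the $Z_i$. With $x=(r-1)\eta^2$, hypercontractivity gives
$$\mathbb E[|L-1|^r\mid Z_1,\dots,Z_m]\le\Big(\sum_{I\text{ clustered}}x^{|I|}\Big)^{r/2}\le\sum_{I\text{ clustered}}2^{r|I|/2}x^{\max(|I|,r)}.$$
The last step expands the power and groups the $r/2$ sets by their union. The union is clustered, and each set has at least two elements.

Let $y=(1\vee N')^{-1/2}$. Then $x/y\asymp\sigma$, so $2^{r/2}x\le y\le1$ for small $\sigma$. Consequently $2^{ru/2}x^{\max(u,r)}\lesssim(x/y)^ry^u$ for every $u$. Also $\lambda y\le M^{-1/2}\le1$ and $N'y^2=1\wedge N'$. Now (8) proves part 2.

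***The case $N=m^4\varepsilon^{3D/2}<m^2\varepsilon^D$.*** Here $m^2<\varepsilon^{-D/2}$, so $N<1$. Take $v=4$, choose $\eta$ with $\eta^2\int\psi^2=\varepsilon$, and set
$$a=b=\eta\sum t_Q\psi_Q,\qquad \Delta=\eta^2\sum(1-t_Q^2)\psi_Q^2 ,$$
with i.i.d. $t_Q$. Under the null, $t_Q$ is a fair sign. Under the alternative, it equals $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Thus $\Delta=0$ in the first case and $\|\Delta\|_1=\varepsilon$ in the second. The two laws of $t_Q$ share their first three moments. Again $N'\asymp N$.

Relative to fair signs, the likelihood of the $n_Q$ observations in $Q$ is
$$\prod_{Z_i\in Q}\{1+\eta t_Q\psi_i(X_i+Y_i)+\eta^2\psi_i^2X_iY_i\}\ge2^{-n_Q}.$$
The coefficient of $t_Q^u$ is at most $\binom{n_Q}u(2\eta)^u2^{n_Q-u}$ in absolute value. The $u$th moments of the two laws agree for $u\le3$ and differ by at most $2^u$ otherwise. Therefore $L=\prod_QL_Q$ with
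$$|L_Q-1|\le\eta^412^{n_Q}\mathbf 1\{n_Q\ge4\}.$$
So $L=1$ if no clustered set exists. Otherwise $|L-1|\le\eta^413^{|I|}$, where $I$ is the largest clustered set. Since $N'\lesssim1$ and $\lambda\lesssim1$, applying (8) with $y=13^r$ proves parts 1 and 2.

For fixed $m$ and small $\varepsilon$, this second case applies. Then $|L-1|\le13^m\eta^4$, and all the likelihoods are $1+O(\eta)$. This proves part 3. ∎

### B.2 Proof of Lemma 2

Bisect the cube repeatedly, cycling through the coordinates. Level $j$ has $2^j$ cells. On each of them, $a,b,\Delta$ oscillate by at most $\omega_j=2\cdot2^{-j/D}$. Write $f_Q$ for the average of $f$ on $Q$, and $\Delta_j$ for the function equal to $\Delta_Q$ on each level-$j$ cell.

Let $J$ be the least even integer with $h:=2^{-J/D}\le\zeta\varepsilon$. The small constant $\zeta$ is fixed at the end of Step 4, and implied constants before that point do not depend on it. Put
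$$\bar N=N(h)=\min\{m^22^{-J},\,m^42^{-3J/2}\}\le N .$$

Each base test is specified by levels $j\ge\ell\ge1$ and a sign function $\chi$. There are three cases.

- **(a)** If $m>2^J$, use one test, with $j=\ell=J$ and $\chi\equiv1$.
- **(b)** If $2^{J/2}<m\le2^J$, use one test, with $j=J$, $\ell=J/2$ and $\chi\equiv1$.
- **(c)** If $m\le2^{J/2}$, test 0 has $j=\ell=J/2$ and $\chi\equiv1$. For $1\le i\le J/2$, test $i$ has
$$j=J/2+i-1,\qquad \ell=J/2-\lfloor3i/4\rfloor ,$$
and $\chi$ equals $+1$ and $-1$ on the two children of each level-$j$ cell.

We omit the index $i$ when discussing one test. Below, $Q$ is a level-$j$ cell and $R\supset Q$ is its level-$\ell$ ancestor.

***Step 1: Usable cells.*** Designate $m'=\lfloor m/2\rfloor$ observations as *main points* and $m'$ others as *helpers*. Put
$$\lambda=m'2^{-j},\qquad\Lambda=m'2^{-\ell},\qquad\pi=(1\wedge\lambda)^2(1\wedge\Lambda)^2,\qquad\tau=2^j\pi .$$
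Let $k$ be the largest odd integer not exceeding $1\vee(\lambda/4)$. Note that $\lambda>1$ occurs only in case (a).

Call $Q$ *usable* if it contains at least $2k$ main points and $R$ contains at least as many helpers as main points. We claim that, for $Q\ne Q'$,
$$\pi\lesssim P(Q\text{ usable})\le\pi,\qquad P(Q,Q'\text{ usable})\le\pi^2. \tag{9}$$
Each usable cell requires two main points in it and two helpers of its own in its ancestor. Union bounds, and the independence of main points and helpers, give both upper bounds.

For the lower bound, let $H,H'$ be independent $\mathrm{Bin}(m',2^{-\ell})$ variables. If $\lambda>1$, then $Q=R$ and the probability is
$$P(2k\le H'\le H)\ge\tfrac12P(H\ge2k)^2\gtrsim1 .$$
If $\lambda\le1$, then $k=1$, and $Q$ contains exactly two main points with probability $\gtrsim\lambda^2$. Given this, the number of other main points in $R$ is stochastically at most $H'$. It remains to show that $P(H\ge H'+2)\gtrsim(1\wedge\Lambda)^2$. This probability tends to $1/2$ as $\Lambda\to\infty$, by the Berry–Esseen theorem. For bounded $\Lambda$, it is at least $P(H\ge2)P(H'=0)\gtrsim(1\wedge\Lambda)^24^{-\Lambda}$. This proves (9).

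Let $V$ be the number of usable cells and $\nu=\mathbb EV\asymp\tau$. Call the subset *active* if $V>\nu/2$, and let $q$ be the probability of this event. Since $Z$ is uniform, $\nu$ and $q$ are the same under all laws in the model. By (9), $\mathbb EV^2\le\tau+\tau^2$. The Paley–Zygmund and Markov inequalities give $q\asymp1\wedge\tau$.

Let $T$ be the largest odd integer not exceeding $1\vee(\nu/2)$ and, in case (c), also not exceeding $J^2$. Put $B=k\sqrt T$. In cases (a) and (b),
$$q\asymp1,\qquad B^2\asymp m^22^{-J}=\bar N\ge1. \tag{10}$$
In case (c), $B\le J$. So $B\varepsilon^2\le1/2$ in every case once $\sigma$ is small.

***Step 2: A sign for each usable cell.*** Using only the cell labels and the indices of the observations, choose $2k$ main points in each usable $Q$. Assign each a helper in $R$, using no helper twice. For a main point $(X,Y,Z)$ with helper $(X',Y',Z')$, draw a sign with conditional mean
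$$\chi(Z)(X-X')(Y-Y')/4 .$$
Condition on the level-$j$ labels of the main points and the level-$\ell$ labels of the helpers. The signs are then independent. Those belonging to $Q$ have mean
$$x_Q=\tfrac14\big(\chi\,[\Delta+\phi+\Delta_R+\phi_R]\big)_Q,\qquad\text{where }\phi=(a-a_R)(b-b_R).$$
On $Q$, we have $|\phi|\le\omega_\ell^2$, and $\phi$ oscillates by at most $2\omega_j\omega_\ell$. Therefore
$$x_Q=\begin{cases}\frac14(\Delta_Q+\Delta_R)+O(\omega_\ell^2),&\chi\equiv1,\\[2pt] \frac14(\chi\Delta)_Q+O(\omega_j\omega_\ell),&\text{otherwise.}\end{cases}$$
By the choice of levels, the error in test $i$ is at most $e_i=Ch\,2^{-i/(4D)}$. In particular $\sum e_i^2\lesssim h^2$, and $e_i\le\varepsilon$ for small $\zeta$.

Average the squared leading terms over $Q$ and sum over the tests. The result is at least $\|\Delta_J\|_2^2/16$. In case (c), this is Parseval's identity for the Haar system. In cases (a) and (b), it follows from $\langle\Delta_J,\Delta_\ell\rangle\ge0$. Under $H_1(\varepsilon)$ we have $\|\Delta_J\|_2\ge\varepsilon-2h$, so for small $\zeta$,
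$$\sum_i\operatorname{avg}_Qx_Q^2\gtrsim\varepsilon^2. \tag{11}$$

Split the $2k$ signs of $Q$ into two equal groups and multiply their majorities. This *cell sign* has mean $\theta_Q=M_k(x_Q)^2$. By (7),
$$1\wedge kx_Q^2\lesssim\theta_Q\le kx_Q^2 .$$
Write $\bar\theta=\operatorname{avg}_Q\theta_Q$.

***Step 3: The cell signs retain the signal.*** We claim that, under $H_1(\varepsilon)$,
$$\sum_i\min\{\varepsilon^2,\bar\theta_i/k_i\}\gtrsim\varepsilon^2. \tag{12}$$
If $k=1$, then $\theta_Q=x_Q^2$, and this follows from (11).

Otherwise we are in case (a), where $T\asymp2^J$. Put $\eta=\|\Delta\|_1\ge\varepsilon$. The Hölder condition near a maximizer of $|\Delta|$ gives $\eta\ge(\|\Delta\|_\infty/2)^{1+D}$. Hence $\max|x_Q|\lesssim\eta^{1/(1+D)}$, while $\operatorname{avg}|x_Q|\ge\eta/4$.

If the cells with $kx_Q^2\ge1$ contribute at least half of this average, their proportion is $\gtrsim\eta^{D/(1+D)}$. If not, Cauchy–Schwarz on the remaining cells gives $\bar\theta\gtrsim k\eta^2$. Thus
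$$\bar\theta\gtrsim\min\{\varepsilon^{D/(1+D)},\,k\varepsilon^2\}.$$
Finally, $k\varepsilon^2\le T^{-1/2}\lesssim\varepsilon^{D/2}\le\varepsilon^{D/(1+D)}$, because $D\ge1$. This proves (12).

***Step 4: The p-value.*** If the subset is inactive, draw $p$ uniformly from $(q/2,1-q/2)$. If it is active, proceed as follows.

1. Select $T$ usable cells uniformly at random and take the majority of their cell signs.
2. With probability $Be^2\le1/2$, overwrite the majority by $-1$. Here $e=e_i$. Call the result $W$.
3. Draw $p$ uniformly from $(0,q/2)$ if $W=1$, and from $(1-q/2,1)$ if $W=-1$.

Part 1 holds with
$$\delta=\mathbb E[W\mid\text{active}]=(1-Be^2)\mu-Be^2,$$
where $\mu$ is the mean of the majority given that the subset is active. Under $H_0$, all $\theta_Q\le ke^2$. Monotonicity of the majority and (7) give $\mu\le Be^2$. Hence $\delta\le0$, and $p$ is valid.

Under the alternative, regard the sign of cell $Q$ as forced with probability $\theta_Q$ and fair otherwise. Let $F$ count the selected cells that are forced. All probabilities in this paragraph are conditional on the subset being active. By symmetry, each cell is selected with probability $T2^{-j}$, so $\mathbb EF=T\bar\theta$. If $T=1$, then $F^2=F$. If $T>1$, then $q\gtrsim1$, and by (9) two given cells are both selected with probability at most
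$$\frac{\pi^2}{q}\Big(\frac{T}{\nu/2}\Big)^2\lesssim(T2^{-j})^2 .$$
In either case $\mathbb EF^2\lesssim\mathbb EF+(\mathbb EF)^2$. By (6),
$$\mu\gtrsim\min\{1,\sqrt T\,\bar\theta\}\ge B\min\{\varepsilon^2,\bar\theta/k\}.$$

Together with (12), this gives $\sum_i\delta_i/B_i\ge c\varepsilon^2-Ch^2$. Fixing $\zeta$ small proves part 2. From now on $\bar N\asymp N$.

***Step 5: The gains.*** In cases (a) and (b), part 3 follows from (10). In case (c), $\bar N\le1$ and
$$\tau_i\asymp\min\{m^22^{-j},\,m^42^{-j-2\ell}\}\gtrsim\bar N\min\{2^{J/2-i},\,2^{i/2}\}.$$
Moreover $B_iG(q_i)\asymp\min\{\Gamma(\tau_i),J\}$. By (4), summing two geometric series gives
$$\sum_i\frac1{B_iG(q_i)}\lesssim\frac1{\Gamma(\bar N)}+\frac{J/2+1}{J}\lesssim\frac1{\Gamma(N)} .$$

For fixed $m$ and small $\varepsilon$, case (c) applies. Since $\ell\ge J/8$, every $\tau_i\asymp m^42^{-j-2\ell}$ is small. Thus $T=k=1$ and $q_i\asymp\tau_i\gtrsim2^{i/2}N$. This proves part 4. ∎

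### B.3 Proof of Theorem 1

***Upper bound.*** Let $\varepsilon=A\rho$. By (5), Lemma 2 applies for large $K$, uniformly in $m$. Put
$$\Gamma_*^{-1}=\sum_i\{B_iG(q_i)\}^{-1}.$$
Independently in each subset, use test $i$ with probability $\Gamma_*/\{B_iG(q_i)\}$. The resulting p-value is valid and has density at most 2. Under $H_1(\varepsilon)$,
$$\mathbb Eg(p)=\Gamma_*\sum_i\delta_i/B_i\gtrsim\varepsilon^2\Gamma_*. \tag{13}$$
By part 3 of the lemma and (5),
$$K\,\mathbb Eg(p)\gtrsim K^{1/\alpha}S(A\rho)\ge A^2K^{1/\alpha}.$$
Since $t_K\lesssim K^{1/\alpha}$, (3) and Markov's inequality bound the Type II error by $C/A^2$ for large $A$.

***Lower bound.*** Let $\varepsilon=c_0\rho$, and apply Lemma 1 with an even $r>1/\kappa$. Write $\mathbb E_0,\mathbb E_1$ for expectations under $\bar P_0,\bar P_1$.

Take any base test. The distribution function $F_0$ of its p-value under $\bar P_0$ satisfies $F_0(u)\le u$. With an independent uniform $U$, define
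$$p'=F_0(p-)+U\{F_0(p)-F_0(p-)\}.$$
Then $p'\le p$, and $p'$ is exactly uniform under $\bar P_0$.

Lemma 1 gives $\bar P_0(|L-1|>\sigma y)\lesssim(1\wedge N)(1\wedge y^{-r})$ for all $y>0$. By (4),
$$\begin{aligned}
\mathbb E_0\big[|L-1|\,|g(p')|\big]&=\sigma\int_0^\infty\mathbb E_0\big[|g(p')|;\,|L-1|>\sigma y\big]\,dy\\
&\lesssim\sigma\,G(1\wedge N)\int_0^\infty(1\wedge y^{-r\kappa})\,dy\ \lesssim\ \varepsilon^2\Gamma(N).
\end{aligned}\tag{14}$$

Choose $t>0$ with $t_K\ge tK^{1/\alpha}$ for large $K$. For a constant $H\ge1$, let $\xi=\max\{gK^{-1/\alpha},-H\}$. This function is nonincreasing, and $|\xi|\le|g|K^{-1/\alpha}$. By (2) and (14),
$$K\,\mathbb E_1\xi(p)\le K\,\mathbb E\xi(U)+K\,\mathbb E_0[(L-1)\xi(p')]\lesssim H^{1-\alpha}+S(\varepsilon)\le H^{1-\alpha}+c_0^2 .$$
Choose $H$ large and $c_0$ small so that $K\,\mathbb E_1\xi(p)\le t/2$. Some component $P\in H_1(\varepsilon)$ of the mixture then has $K\,\mathbb E_P\xi(p)\le t/2$.

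Draw all $K$ subsets from this single $P$. The variables $\{\xi(p_k)+H\}/(H+t/2)$ are independent and nonnegative, with mean at most 1. Feige's inequality with $x=t/(2H+t)$ shows that $\sum\xi(p_k)<t$ with probability at least a positive constant. On this event $\sum g(p_k)<t_K$, so the ensemble accepts. Decreasing $c_0$ if necessary completes the proof. ∎

### B.4 Proof of Theorem 2

***Lower bounds.*** Let $\varepsilon\to0$, and take any scores and base tests. Adding a constant to $g$ does not change the test, so assume $g(1/2)=0$.

Fix a large $H$. For $K>H$, continuity gives $w>0$ with
$$K\,\mathbb E\min\{1,(g(U_1)-g(U_2))^2/w^2\}=H.$$
Let $\xi$ be $g/w$ clipped to $[-1,1]$. Given $U_1$, the values $g(U_1)$ and $g(U_2)$ have opposite signs with probability $1/2$. Hence $K\|\xi\|_2^2\le2H$.

Define $p'$ as in Appendix B.3. By Lemma 1, some component $P$ of $\bar P_1$ satisfies
$$K\{\mathbb E_P\xi(p')-\mathbb E\xi(U)\}\le K\,\mathbb E_0[(L-1)\xi(p')]\lesssim\varepsilon^2\min\{\sqrt{HKN},\ K\|\xi\|_1\}, \tag{15}$$
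with a constant that does not depend on the score.

The right side tends to zero in all three parts. In part 1, $K\varepsilon^4N\to0$. For a stable score with $\alpha\le1$, the bound $K\,P(|g(U)|>w)\le2H$ forces $w^\alpha\gtrsim K/H$ for large $K$. This gives $K\|\xi\|_1\lesssim H\log K$ if $\alpha=1$, and $K\|\xi\|_1\lesssim H$ if $\alpha<1$.

Under $P$, the density of $p'$ is $1+O(\sqrt\varepsilon)$, by part 3 of Lemma 1. Couple each $p_k'$ maximally with a uniform $U_k$, independently over $k$. On the event $p'_k\ne U_k$, each of the two has sub-density $O(\sqrt\varepsilon)$. This has two consequences.

- The sum $\sum_k\{\xi(p_k')-\xi(U_k)\}$ has variance $O(H\sqrt\varepsilon)$. Its mean is at most $o(1)$ by (15).
- With probability $1-O(H\sqrt\varepsilon)$, no unequal pair contains a point where $|g|>w$. In that case this sum equals $w^{-1}\sum_k\{g(p_k')-g(U_k)\}$.

So, with probability tending to one,
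$$\sum g(p_k)\le\sum g(p_k')\le\sum g(U_k)+w .$$
By Esseen's inequality, the power at $P$ is at most $\alpha_e+CH^{-1/2}+o(1)$. Letting $H\to\infty$ proves the three lower bounds.

***Upper bound in part 1.*** Let $\varepsilon=A\rho^*$ and $N=N(\varepsilon)$. Take
$$g_K(u)=N^{1/4}\{(N+u)^{-3/4}-(N+1-u)^{-3/4}\}.$$
This score has mean zero and uniformly bounded variance, so $t_K\lesssim\sqrt K$. Its tail gain satisfies $G(q)\gtrsim(Nq)^{1/4}$ for $q\gtrsim N$. Part 4 of Lemma 2 gives $G(q_i)\gtrsim2^{i/8}\sqrt N$, and hence $\Gamma_*\gtrsim\sqrt N$.

By (13), the sum of the scores has mean $\gtrsim K\varepsilon^2\sqrt N\gtrsim A^2\sqrt K$ under $H_1(\varepsilon)$. Its variance is $O(K)$. Chebyshev's inequality finishes the argument.

***Upper bound in part 2.*** Let $\varepsilon=A(\log n)^{-1/2}$. Use the single test of Appendix B.2 with $j=\ell=J$ and $\chi\equiv1$. For fixed $m$ and large $K$, it has $\lambda\le1$, $k=T=1$ and $q\asymp\varepsilon^{3D}$. Steps 2–4 apply unchanged. They show that the test is valid and has $\delta\gtrsim\varepsilon^2$ under $H_1(\varepsilon)$.

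Clip $g(u)=\cot(\pi u)$ at $\pm HK$. Clipping affects some subset with probability $O(1/H)$. The clipped sum has variance $O(HK^2)$ and mean
$$\gtrsim K\delta\log(qK)\gtrsim A^2K .$$
Since $t_K\asymp K$, it suffices to choose $H$ and then $A$ large. ∎

### B.5 Proof of Proposition 1

Repeat the lower bound in Appendix B.3, defining $p'$ from the conditional distribution of $p$ given $Z_1,\dots,Z_m$. Then $p'\le p$, and $p'$ is conditionally uniform under $\bar P_0$.

Since $r\kappa>1$, we have $g\in L^{r/(r-1)}$. Apply Hölder's inequality conditionally, and then again on the event in part 1 of Lemma 1. This replaces (14) by
$$\mathbb E_0\big[|L-1|\,|g(p')|\big]\lesssim(1\wedge N)^{1-1/r}\big(\mathbb E_0|L-1|^r\big)^{1/r}\lesssim\varepsilon^2\min\{N,\sqrt N\}.$$
Edgington's rule has $\Gamma(N)\asymp\min\{N,\sqrt N\}$, and $K^\kappa\le K^{1/2}$. The rest of the proof therefore holds with Edgington's $S(\varepsilon)$. ∎

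### B.6 Proof of Corollary 1

***Part 1.*** For fixed $m$, $N(\rho)\asymp\rho^{3D/2}\to0$. Substituting Table 1 into (1) and using Theorem 2 gives Table 2. The stable exponent is better than the classical one exactly when $2\alpha/(\alpha-1)<4+3D/2$, which is the stated range.

For the other parts, let $\rho$ be the rate of a classical rule with tail gain $G$, and put $N=N(\rho)$. Let $S_\alpha$ be the function $S$ of a stable rule with $1<\alpha<2$. By (5), it suffices to show that $S_\alpha(\rho)$ is polynomially large in part 2 and polynomially small in part 3.

***Part 2.*** Here $m\lesssim K^{D/8-c}$ for some $c>0$. Equation (1) gives $\rho\lesssim K^{-1/4}(1\wedge N)^{-1/2}$. Hence
$$N\le m^2\rho^D\lesssim K^{-2c}(1\wedge N)^{-D/2},$$
and so $N\lesssim K^{-c'}$ for some $c'>0$. Since $G(N)\lesssim N^{3/4}$,
$$S_\alpha(\rho)\asymp K^{\kappa-1/2}N^\kappa/G(N)\gtrsim K^{\kappa-1/2+c'/4}.$$
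The exponent is positive when $\alpha$ is close to 2.

***Part 3.*** Here $m\gtrsim K^{D/8}$. At $\varepsilon=(Km^2)^{-1/(4+D)}$ we have $N(\varepsilon)\asymp m^2\varepsilon^D\gtrsim1$ and $S(\varepsilon)\asymp1$. Thus $\rho\asymp(nm)^{-1/(4+D)}$. All standard scores have $\Gamma(N)\asymp\sqrt N$ in this range, so $S_\alpha(\rho)\asymp K^{\kappa-1/2}$, which is polynomially small. ∎
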